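# Sharp sample complexity exponent of Reward-Mixing Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reward-mixing Markov decision process (RMMDP), one of $M$ unknown reward models is drawn at the start of each episode and is never revealed. The number of episodes needed to find a near-optimal policy is known to be polynomial in the numbers $S$ and $A$ of states and actions, with a degree between order $\sqrt M$ and $2M-1$. We show that the correct order is $M^{2/3}$. When the other parameters are fixed, the sample complexity is $A^{d(M)}$ up to a logarithmic factor, and the exponent of $S$ is of order $d(M)$. Here $d(M)$ is the largest number of random variables on $M$ points whose product has nonzero mean while all nonempty proper subproducts have mean zero. We prove that $d(M)=\Theta(M^{2/3})$. This also raises the statistical query lower bound for mixtures of $M$ product distributions on $n$ bits from $n^{\Omega(\sqrt M)}$ to $n^{\Omega(M^{2/3})}$.

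**MSC:** Primary 68Q32; secondary 90C40, 62H30.

**Keywords:** Reinforcement learning, latent contexts, mixture models, sample complexity.

## 1. Introduction

Many interactive systems serve a population of users whose preferences differ in ways that cannot be observed. The system responds to actions in the same way for everyone, but the feedback it receives depends on who is using it. Reward-mixing Markov decision processes (RMMDPs) describe this situation [8, 10]. Each episode belongs to one of $M$ latent contexts, and the context determines the rewards but not the transitions.

The main difficulty is that all rewards in an episode share the same context. Early rewards therefore predict later ones, and a good policy must use its history. The useful correlation may appear only when several specific state-action pairs are visited in a single episode. If $k$ pairs are needed, the learner may have to search through about $(SA)^k$ combinations.

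Kwon, Efroni, Caramanis and Mannor [10] showed that correlations of order $2M-1$ always suffice, and that some instances need $(SA)^{\Omega(\sqrt M)}$ episodes. The gap between these exponents was left open. This is the question we address: *How does the exponent in the sample complexity of an RMMDP grow with the number of contexts?*

### 1.1 Our contributions

We show that the exponent is of order $M^{2/3}$, so neither known bound is tight. We first identify the exponent of $A$ exactly with an extremal quantity $d(M)$, and show that the exponent of $S$ has the same order (Theorems 4.2 and 4.3). The upper bound uses an elimination algorithm that never searches over more than $d(M)$ actions at a time. We then prove $d(M)=\Theta(M^{2/3})$ (Theorem 4.1). To the best of our knowledge, both directions of this estimate are new. No separation, rank or reachability assumption is made.

The results concern the number of episodes and not the running time. Our upper bound is polynomial in the horizon and the inverse accuracy, with a degree that depends on $M$.

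Section 2 reviews earlier work. Section 3 defines the model and the algorithm, and Section 4 states the main results. Section 5 works out small cases, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Related Work

**Latent contexts in reinforcement learning:** When the context also changes the transitions, $(SA)^{\Omega(M)}$ episodes are necessary [7], and $(SA)^{O(M)}$ suffice when the other parameters are fixed [11]. When there is only one state, the dependence on $A$ is a polynomial of fixed degree [9]. RMMDPs lie between these cases. Two equally likely contexts were treated in [8]. For general $M$, the best previous upper bound is $\widetilde O(\varepsilon^{-2}(SA)^k\,\mathrm{poly}(H,Z)^k)$ with $k=\min(2M-1,H)$, and the best previous lower bound is $(SA)^{\Omega(\sqrt M)}/\varepsilon^2$ [10]. Here $H$ is the horizon, $Z$ the number of reward values and $\varepsilon$ the accuracy.

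We use two ideas from [10]: moments of order below $2M$ control the law of a trajectory, and a moment-matching mixture gives a hard RMMDP. We prove the versions we need. Our algorithm learns the transitions as in [6]. Its library of segments with one-step extensions resembles the tables used to learn automata [1].

**Mixture models and moment matching:** Groups of $2M-1$ observations with a common latent label identify an $M$-component mixture, and this number is sharp [12, 13]. Matching the moments of a *single* product distribution is more restrictive. Chen and Moitra [3] introduced superorthogonal vectors for this purpose and constructed families of size $\Omega(\sqrt M)$. They deduced a statistical query lower bound of $n^{\Omega(\sqrt M)}$ for mixtures of product distributions. Their construction underlies the lower bound in [10].

## 3. Problem Setup and Elimination Algorithm

We first describe how an episode is generated, then fix notation and present the algorithm.

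### 3.1 The RMMDP model

An RMMDP consists of transition kernels $T_t$ and a *reward model* $\theta=(w,\mu)$. Here $w$ is a probability vector on $[M]$, and $\mu_{m,t}(\cdot\mid s,a)$ is a law on a known finite set $\mathcal Z\subset[0,1]$. Both $T$ and the true reward model $\theta^*$ are unknown.

> **Algorithm 1: One episode**
>
> 1. Draw a hidden context $m\sim w$ and start at the fixed state $s_1$.
> 2. For $t=1,\dots,H$, the learner chooses $a_t$ from the observed history. Then $r_t\sim\mu_{m,t}(\cdot\mid s_t,a_t)$ and $s_{t+1}\sim T_t(\cdot\mid s_t,a_t)$ are drawn independently and observed.

The state $s_{H+1}$ is a fixed terminal state. A random initial state can be handled by adding one step. Policies may be randomized and history-dependent. A policy is *$\varepsilon$-optimal* if its expected total reward is within $\varepsilon$ of the best among such policies.

### 3.2 Notation

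- $S,A,Z$: the numbers of states, actions and reward values.
- $M$: the number of contexts, assumed known. Weights may be zero.
- $h_I=\prod_{j\in I}h_j$: the entrywise product of vectors $h_j\in\mathbb R^M$, with $h_\emptyset=1$.
- $\langle f\rangle_w=\sum_m w_mf(m)$: the mean of $f\in\mathbb R^M$.

Adapting the terminology of [3], call $h_1,\dots,h_k\in\mathbb R^M$ *superorthogonal* under $w$ if
$$\langle h_I\rangle_w=0\quad\text{for all }\emptyset\ne I\subsetneq[k],\qquad\text{and}\qquad\langle h_{[k]}\rangle_w\neq0 .$$
Let $d=d(M)$ be the largest $k$ for which such a family exists under some probability vector $w$. If $k\ge3$, the vectors $1,h_1,\dots,h_k$ are nonzero and orthogonal in $L^2(w)$. Hence $1\le d(M)\le\max(2,M-1)$.

### 3.3 Elimination Algorithm

The transitions do not depend on the context, so they can be learned first.

**Proposition 3.1 (Transitions).** *Let $\zeta,\delta\in(0,1)$. From $\mathrm{poly}(S,H,1/\zeta)\,A\log(2A/\delta)$ episodes one can compute $\widehat T$ such that the following holds with probability at least $1-\delta/2$. For every policy and every reward model, replacing $T$ by $\widehat T$ changes the law of an episode by at most $\zeta$ in total variation.*

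In the rest of this section all probabilities are computed with $\widehat T$.

A *probe* $p$ consists of a deterministic Markov policy and tests $\varphi_t(s,r)\in\{0,1\}$ for $t\in[H]$. Each $\varphi_t(s,\cdot)$ is either constant or the indicator of one reward value. The value of the probe is
$$\mathrm{val}_\theta(p)=\mathbb E_\theta\prod_t\varphi_t(s_t,r_t).$$
A time $t$ is *active* if $\varphi_t\not\equiv1$. A probe is *sparse* if it has fewer than $2M$ active times.

**Proposition 3.2 (Sparse probes).** *Let $\varepsilon'\in(0,1)$ and put*
$$\gamma_0=\frac{\varepsilon'}{(4HZ)^{2M}},\qquad \gamma=\frac{\gamma_0^2}{8}\Big(\frac{\gamma_0}{17M}\Big)^{4M^2}.$$
*If the episode laws of $\theta$ and $\theta'$ under some policy differ by more than $\varepsilon'$ in total variation, then some sparse probe satisfies $|\mathrm{val}_\theta(p)-\mathrm{val}_{\theta'}(p)|>\gamma$.*

Both propositions are proved in Appendix A.

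A *piece* of a probe $p$ is a tuple $g=(p,t,t',s,s')$ with $1\le t<t'\le H+1$. Its *endpoints* are $(t,s)$ and $(t',s')$. Under the policy of $p$, define its probability and its *profile* by
$$\mathrm{pr}(g)=\mathbb P(s_{t'}=s'\mid s_t=s),\qquad v_\theta(g)(m)=\mathbb E_\theta\Big[\prod_{t\le u<t'}\varphi_u(s_u,r_u)\,\Big|\,s_t=s,\ s_{t'}=s',\ m\Big].$$
Fix $\eta\in(0,1)$. A piece is *heavy* if $\mathrm{pr}(g)\ge\eta/S$. Its *blank version* has the same policy and endpoints, with all tests equal to $1$.

A *chain* is a sequence of pieces $g_1,g_2,\dots$ that starts at $(1,s_1)$, each piece beginning where the previous one ends. Its *moment* under $\theta$ is $\langle\prod_l v_\theta(g_l)\rangle_w$. If the policies of the pieces are run in order, the probability of meeting all endpoints and passing all tests is
$$\prod_l\mathrm{pr}(g_l)\cdot\Big\langle\prod_lv_\theta(g_l)\Big\rangle_w. \tag{1}$$

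The algorithm keeps a *library* of heavy pieces. A chain is *admissible* if it has at most $L=4d+2$ pieces, of which at most $d$ are arbitrary heavy one-step pieces and the rest come from the library.

> **Algorithm 2: Elimination with a library**
>
> **Input:** $\gamma,\eta,\delta$. Set $\zeta=\frac\eta2(\eta/S)^L$.
>
> 1. Compute $\widehat T$ as in Proposition 3.1. Start with an empty library.
> 2. Estimate the moment of every admissible chain to accuracy $\eta$, using (1) and fresh episodes.
> 3. Let $\Theta$ be the set of reward models whose moments are within $\eta$ of all these estimates.
> 4. If some $\theta,\theta'\in\Theta$ and sparse probe $p$ satisfy $|\mathrm{val}_\theta(p)-\mathrm{val}_{\theta'}(p)|>\gamma$, add the heavy pieces of $p$ and their blank versions to the library, and return to step 2.
> 5. Otherwise output an optimal policy for $(\widehat T,\theta)$, for any $\theta\in\Theta$.

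## 4. Main Results

We separate the result into an algebraic statement, which determines the order of $d(M)$, and two statistical statements, which show that $d(M)$ is the exponent.

**Theorem 4.1 (Superorthogonal families).** *There is an absolute constant $C$ such that, for all $M\ge1$,*
$$\Big\lfloor\Big(\frac{M-1}{2}\Big)^{1/3}\Big\rfloor^2\le d(M)\le C M^{2/3}.$$

All results of this section are proved in Appendix B, using the auxiliary lemmas of Appendix C.

The following picture explains the exponent, although the proof does not rely on it. Think of $h_1,\dots,h_d$ as functions of degree $q$ on an algebraic curve, with one pole in common. Their products span a space of dimension about $qd$, which is the number of contexts needed. Positivity of the weights forces the genus to be at least of order $d$, while Castelnuovo's inequality bounds it by about $q^2$. The best choice is $q\approx\sqrt d$, which gives $M\approx d^{3/2}$.

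**Theorem 4.2 (Upper bound).** *There are an absolute constant $C$ and constants $c(M)$ such that the following holds for all $\varepsilon,\delta\in(0,1)$. With suitable $\gamma$ and $\eta$, Algorithm 2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using at most*
$$\Big(\frac{2HZ}{\varepsilon}\Big)^{c(M)}\,S^{\,Cd(M)}\,A^{d(M)}\log\frac{2A}\delta$$
*episodes.*

The algorithm does use correlations of order higher than $d$. They enter only through the library, whose size does not depend on $A$.

**Theorem 4.3 (Lower bound).** *For every $M$ there is $\varepsilon_0(M)>0$ with the following property. Let $\varepsilon\le\varepsilon_0(M)$, $A\ge2$, $S\ge bd+1$ and $H\ge d(1+\log_2b)$ for an integer $b\ge1$. Put $Q=b(A-1)+1$ and suppose $Q^d\ge12$. Any algorithm that returns an $\varepsilon$-optimal policy with probability at least $2/3$ needs at least*
$$\frac{Q^{d(M)}}{288\,\varepsilon^2}$$
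*episodes. This holds even for time-homogeneous instances with known deterministic transitions and rewards in $\{0,1\}$.*

Let $N^*$ be the least number of episodes with which some algorithm succeeds on every instance with probability at least $2/3$.

**Corollary 4.4 (The exponent).** *Fix $M$, a reward set containing $0$ and $1$, and $\varepsilon\le\varepsilon_0(M)$.*

1. *If $S>d(M)$ and $H\ge d(M)$ are fixed and $A\to\infty$, then $A^{d(M)}\lesssim N^*\lesssim A^{d(M)}\log A$. In particular,*
$$\lim_{A\to\infty}\frac{\log N^*}{\log A}=d(M)=\Theta(M^{2/3}).$$
2. *If $A\ge2$, $S\to\infty$ and $H=\lceil d(M)(1+\log_2S)\rceil$, then $N^*=(SA)^{\Theta(M^{2/3})}$.*

In comparison, the exponent is of order $M$ when the context also affects the transitions [7, 11]. Shared transitions therefore reduce the exponent by a factor of order $M^{1/3}$.

The same construction improves the exponent $\Omega(\sqrt M)$ of [3].

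**Corollary 4.5 (Mixtures of products).** *For every $M$ there is $\varepsilon_1(M)>0$ with the following property. Suppose an algorithm learns every mixture of $M$ product distributions on $\{\pm1\}^n$ to total variation distance $\varepsilon_1(M)$, with probability at least $2/3$, from $[-1,1]$-valued statistical queries of tolerance $\tau$. Then it makes at least $\tau^2\big(\frac23\binom n{d(M)}-1\big)$ queries.*

## 5. Examples

Small cases can be computed by hand. Two copies of a uniform sign are superorthogonal, so $d(2)\ge2$. Two independent uniform signs and their product give $d(4)\ge3$. Together with $d(M)\le\max(2,M-1)$, this gives the following values.

| Contexts $M$ | 2 | 3 | 4 |
|---|---|---|---|
| Exponent of $A$ in the general bound of [10] | 3 | 5 | 7 |
| Optimal exponent $d(M)$ | 2 | 2 | 3 |

In particular, three contexts cost the same power of $A$ as two.

## 6. Conclusions and future work

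The sample complexity exponent of an RMMDP is governed by the largest superorthogonal family on $M$ points, and it is of order $M^{2/3}$. Several questions remain.

- **Dependence on the accuracy:** The degree $c(M)$ comes partly from the Łojasiewicz inequality and is not explicit. The bound of [10] is better when $\varepsilon$ is very small relative to $1/(SA)$. We do not know whether an exponent of order $M^{2/3}$ is compatible with the rate $\varepsilon^{-2}$.
- **Constants:** We have not determined the leading constant in $d(M)$ or the exact exponent of $S$.
- **Computation:** Algorithm 2 searches over all reward models, and we make no claim about its running time.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 3.1

Call $(t,s,a)$ *known* once it has been visited $N_0$ times. Let $\widehat T_t(\cdot\mid s,a)$ be the empirical law of its first $N_0$ successors, and let unknown rows be arbitrary. With $N_0=O(S^2H^2\zeta^{-2}\log(2SAH/\delta))$, Hoeffding's inequality shows that, with probability $1-\delta/4$, every known row is within $\zeta/(3H)$ of the truth in total variation. On this event, episodes under $T$ and $\widehat T$ can be coupled up to the first unknown triple, with failure probability at most $\zeta/3$.

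While some policy reaches an unknown triple with probability above $2\zeta/3$ under $\widehat T$, play it. Each such episode reaches an unknown triple with true probability at least $\zeta/3$. There are at most $N_0SAH$ visits to unknown triples. So, with probability $1-\delta/4$, the procedure stops within $O(\zeta^{-1}(N_0SAH+\log(2/\delta)))$ episodes.

When it stops, the coupling bounds the total variation distance by $\zeta/3+2\zeta/3$. This covers policies that use rewards, because a randomized policy can simulate the context and the rewards. ∎

### A.2 Proof of Proposition 3.2

Number the contexts of the two models as $1,\dots,2M$. Let $\sigma(f)$ be the mean of $f\in\mathbb R^{2M}$ under the signed weights $(w,-w')$. For a trajectory put $g_t(m)=\mu_{m,t}(r_t\mid s_t,a_t)$. The difference of its probabilities under the two models is $P\cdot\sigma(\prod_tg_t)$, where $P$ collects the policy and transition factors.

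**Reduction to few times.** For any context $l$ and any $u\ge0$, telescoping gives
$$\prod_{t>u}g_t=\prod_{t>u}g_t(l)+\sum_{t'>u}\Big(\prod_{u<t<t'}g_t(l)\Big)\big(g_{t'}-g_{t'}(l)\big)\prod_{t>t'}g_t .$$
Apply this with $l=1$, then to the last product with $l=2$, and so on. The factor $g_{t'}-g_{t'}(l)$ vanishes at context $l$, so the remainder after $2M$ steps is zero. Thus
$$\prod_tg_t=\sum_{k<2M}\ \sum_{t_1<\dots<t_k}\ \prod_{t\notin\{t_1,\dots,t_k\}}g_t(l(t))\ \prod_{l=1}^k\big(g_{t_l}-g_{t_l}(l)\big),$$
where $l(t)=1+\#\{l:t_l<t\}$.

Fix the times $t_l$ and the rewards at those times. Then $P\prod_{t\notin\{t_l\}}g_t(l(t))$ is a probability law on the remaining variables. It is generated by running the given policy on simulated rewards. There are at most $(2HZ)^{2M}$ choices of times and rewards. The last product expands into at most $2^{2M}$ terms, with coefficients at most $1$ in absolute value.

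It follows that there are a policy that ignores the true rewards, $k<2M$ times $t_l$, and values $z_l$ such that
$$\mathbb E|\Delta|>\gamma_0,\qquad \Delta=\sigma\Big(\prod_{l\le k}\mu_{\cdot,t_l}(z_l\mid s_{t_l},a_{t_l})\Big).$$
Since $|\Delta|\le1$, we have $\mathbb P(|\Delta|>\gamma_0/2)\ge\gamma_0/2$.

**Fixing the sign.** Partition $[0,1]^{2M}$ into cubes of side $1/\lceil16M/\gamma_0\rceil$. Classify trajectories by the cubes that contain the $k$ vectors in $\Delta$. There are at most $(17M/\gamma_0)^{4M^2}$ classes, and $\Delta$ varies by at most $\gamma_0/4$ within a class.

Hence there is an event $\{(s_{t_l},a_{t_l})\in X_l\text{ for all }l\}$, of probability at least $\frac{\gamma_0}2(\gamma_0/17M)^{4M^2}$, on which $\Delta$ has constant sign and $|\Delta|>\gamma_0/4$. By backward induction, a deterministic Markov policy $\pi$ maximizes the probability of this event. The probe with policy $\pi$ and active tests $\varphi_{t_l}(s,r)=\mathbf 1\{(s,\pi_{t_l}(s))\in X_l,\ r=z_l\}$ has the required gap. ∎

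## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1: lower bound

Since $d(M)\ge1$ is nondecreasing, it suffices to show $d(2q^3+1)\ge n:=q^2$ for $q\ge2$.

**The functions.** Let $P(t)=\prod_{a=1}^{q-1}(t-a)$. Choose distinct small nonzero numbers $c_1,\dots,c_q$ so that each equation $tP(t)=c_l$ has $q$ distinct real roots. Together these roots form a set $\mathcal R$ of $n$ nonzero numbers. Then choose distinct small nonzero $z_1,\dots,z_n$ outside $P(\mathcal R\cup\{0\})$, so that each equation $P(t)=z_j$ has $q-1$ distinct real roots.

Let $\Omega$ be the disjoint union of $q+1$ real lines, with the poles of the following functions removed:
$$h_j(t)=\frac1{t\,(P(t)-z_j)}\ \text{ on line }0,\qquad h_j(y)=\frac{y}{c_l\,(y-z_j)}\ \text{ on line }l\in[q].$$
Let $U$ be the span of the functions $h_I$, $I\neq\emptyset$, on $\Omega$.

On line $l\ge1$, an element of $U$ is a rational function with at most simple poles at the $z_j$. It is finite at infinity and zero at $y=0$. On line $0$, it has a pole of order at most $n$ at $0$ and at most simple poles at $(q-1)n$ other real points, and it vanishes at infinity. Therefore $\dim U\le qn+qn=2q^3$.

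**No nonzero element of $U$ is bounded below.** Suppose $f\in U$ is bounded below. Then it has no simple real pole. On each line $l\ge1$ it is therefore constant, and hence zero. On line $0$ it is a polynomial in $1/t$ of degree at most $n$ with no constant term.

If $tP(t)=c_l$, every $h_j$ takes the same value at the point $t$ of line $0$ as at the point $y=P(t)$ of line $l$. So $f$ vanishes on $\mathcal R$. The polynomial has $n+1$ roots, and $f=0$.

**The weights.** It follows that the evaluation functionals at points of $\Omega$ lie in no closed half-space of $U^*$. Their convex hull is thus all of $U^*$.

Consider the functional that extracts the coefficient of $t^{-n}$ in the Laurent expansion at $t=0$ on line $0$. It is zero on $h_I$ for $0<|I|<n$ and nonzero on $h_{[n]}$. By Carathéodory's theorem it is a convex combination of at most $2q^3+1$ evaluations. These points and weights make $h_1,\dots,h_n$ superorthogonal. ∎

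### B.2 Proof of Theorem 4.1: upper bound

Let $h_1,\dots,h_{n+1}$ be superorthogonal, with $n\geq1$, and regard them as functions on the support of $w$. For $E\subset[n]$ put
$$U_E=\mathrm{span}\{h_I:I\subset E\},\qquad u(E)=\dim U_E .$$
We write $E\cup j$ for $E\cup\{j\}$. Two facts will be used.

**(O)** If $E$ and $E'$ are disjoint, every element of $U_E$ is uncorrelated with every element of $U_{E'}$. So $U_E\cap U_{E'}$ consists of constants, and $\sum_l(u(E_l)-1)\le M-1$ for pairwise disjoint sets $E_l$. In particular $n<M$.

**(T)** The functional $\nu(f)=\langle fh_{n+1}\rangle_w/\langle h_{[n+1]}\rangle_w$ satisfies $\nu(h_I)=\mathbf 1\{I=[n]\}$ for $I\subset[n]$.

Let $K=\lceil M/n\rceil\le2M/n$. Assume $n\ge C_0K^2$ for a large absolute constant $C_0$. We will find disjoint $B_1,B_2$ with $\dim(U_{B_1}\cap U_{B_2})>1$, contradicting (O). This gives $n^3\le4C_0M^2$, which proves the theorem.

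#### Choosing a small core

Let $\bar u(s)$ be the average of $u(E)$ over sets of size $s$. It is nondecreasing. Applying (O) to $\lfloor n/s\rfloor$ random disjoint sets gives $\bar u(s)\le1+2Ks$.

Put $R=1000K$. Since $\bar u(2R)-\bar u(R)\le4KR$, there is $r\in[R,2R-2]$ with
$$\bar u(r+2)-\bar u(r)\le8K. \tag{2}$$
The interval $[n/4,n/3]$ contains at least $n/(20r)$ consecutive steps of length $r$, and $\bar u\le Kn$. So there is an integer $a\in[n/4,n/3]$ with
$$\bar u(a+r)-\bar u(a)\le20Kr. \tag{3}$$

Given a set $D$ of size $r$ and an index $i\notin D$, call $j\notin D\cup i$ *good* if, for some real $c_j,c_j'$,
$$U_{D\cup\{i,j\}}=U_{D\cup j}+(h_j-c_j)U_{D\cup i}=U_{D\cup i}+(h_i-c_j')U_{D\cup j}. \tag{4}$$
Choose $D,i,j$ uniformly at random. Condition on $i$ and on the set $D\cup j$, and apply Lemma C.1 and (2). This shows that no suitable $c_j$ exists with probability at most $8K/(r+1)$. By symmetry the same holds for $c'_j$. So $j$ is good with probability at least $0.984$.

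By Markov's inequality, applied three times with the factor $4$, we can fix $D$ and $i$ so that:

- $\rho:=u(D\cup i)-u(D)\le32K$;
- the set $J_0$ of good indices has size at least $0.936(n-r-1)$;
- $\mathbb E[u(B\cup D)-u(B)]\le80Kr$ for a uniform $a$-subset $B$ of $[n]\setminus(D\cup i)$.

#### Representing the good indices by operators

Apply Lemma C.2 with $x=h_i$. For $E\subset J_0$ write $\Lambda_E=\Lambda(U_{D\cup E})$ and $V_E=V(U_{D\cup E})$. Put $\Lambda=\Lambda_\emptyset$ and $V=V_\emptyset$. Thus $\Lambda$ is a free module of rank $\rho$ over $\mathcal O=\mathbb R[[\tau]]$, and $V$ is a space of dimension $\rho$ over $\mathbb F=\mathbb R((\tau))$.

Let $\iota_E,\kappa_E:V\to V_E$ be the maps induced by multiplication by $1$ and by $\prod_{j\in E}(h_j-c_j)$, respectively. Both send $\Lambda$ into $\Lambda_E$.

By (4) and Lemma C.2(iii), $\kappa_{\{j\}}$ maps $\Lambda$ onto $\Lambda_{\{j\}}$. As $\Lambda$ is free, there is an $\mathcal O$-linear map $G_j:\Lambda\to\Lambda$ with $\iota_{\{j\}}=\kappa_{\{j\}}G_j$. Multiplications commute, so induction gives
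$$\iota_E=\kappa_EG_E, \tag{5}$$
where $G_E$ is the product of the $G_j$, $j\in E$, in any order. For distinct $j,k\notin E$ we similarly obtain
$$G_j\ker\kappa_E\subset\ker\kappa_{E\cup j},\qquad \mathrm{im}\,(G_jG_k-G_kG_j)\subset\ker\kappa_{\{j,k\}}. \tag{6}$$

By (4) and Lemma C.2(iv), $\iota_{\{j\}}:V\to V_{\{j\}}$ is onto. The space $V_{E\cup j}$ is spanned by the images of $V_{\{j\}}$ under multiplication by $h_I$, $I\subset E$. Hence $V_E\to V_{E\cup j}$ is onto. Every $\iota_E$ is therefore onto.

Define $\lambda_E(f)=\nu(f\,h_{[n]\setminus(D\cup E)})$ for $f\in U_{D\cup E}$. By (T), $\lambda_E(h_{D\cup E})=1$, and $\lambda_E(f)=0$ whenever $h_if\in U_{D\cup E}$. By Lemma C.2(i), $\lambda_E$ defines a nonzero real functional on $\Lambda_E$ that vanishes on $\tau\Lambda_E$. In particular $\rho\ge1$. With $\lambda=\lambda_\emptyset$, property (T) also gives $\lambda_E\kappa_E=\lambda$ and $\lambda_{\{j\}}\iota_{\{j\}}=0$. Consequently
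$$\lambda\ \text{ vanishes on }\ \tau\Lambda,\ \text{ on each }G_j\Lambda,\ \text{ and on each }\Lambda\cap\ker\kappa_E. \tag{7}$$

#### Choosing the two sets

For $J\subset J_0$, let $N_0(J)$ be the smallest subspace of $V$ that is invariant under all $G_j$ and contains the images of all $G_jG_k-G_kG_j$, for $j,k\in J$. Let $N_1(J)=\ker\kappa_J$. Both spaces are nondecreasing in $J$.

Start from $J=J_0$. While deleting at most $500\rho$ indices lowers $\dim N_0(J)+\dim N_1(J)$, delete them. This happens at most $2\rho$ times. The final set has $|J|\ge0.9n$, and deleting up to $500\rho$ more indices changes neither $N_0:=N_0(J)$ nor $N_1:=N_1(J)$.

Since $N_1=N_1(J\setminus j)$, (6) shows that $N_1$ is invariant under every $G_j$ with $j\in J$, and that $N_0\subset N_1$. By (5), $N_1\subset\ker\iota_J$. The map $\iota_J$ is onto, so its kernel is no larger in dimension than that of $\kappa_J$. Hence
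$$\ker\iota_J=N_1. \tag{8}$$

Let $B$ be a uniform $a$-subset of $[n]\setminus(D\cup i)$. We claim that $N_0\subset\ker\kappa_{B\cap J}$ with probability at least $0.9$.

To see this, reveal the membership in $B$ of indices of $J$ over at most $250\rho$ rounds, at most two per round. Let $E$ be the revealed members of $B$, and let $J'$ be the unrevealed part of $J$. Then $N_0(J')=N_0$. Stop if $N_0\subset\ker\kappa_E$. Otherwise, by the definition of $N_0(J')$, one of two things holds:

- some $j\in J'$ has $G_j\ker\kappa_E\not\subset\ker\kappa_E$; or
- some $j,k\in J'$ have a commutator whose image is not contained in $\ker\kappa_E$.

Reveal these one or two indices. With conditional probability at least $((a-500\rho)/n)^2\ge1/25$ they all lie in $B$, and then $\dim\ker\kappa_E$ increases by (6). There are at most $\rho$ increases, so the expected number of rounds is at most $25\rho$. Markov's inequality proves the claim.

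Also $u(B\cup D)-u(B)\le800Kr$ with probability at least $0.9$. Take two disjoint random $a$-subsets and use a union bound. We obtain disjoint sets $B_1,B_2$ such that, with $E_l=B_l\cap J$,
$$\kappa_{E_l}N_0=0,\qquad |E_l|\ge s:=\lceil n/7\rceil,\qquad u(B_l\cup D)-u(B_l)\le800Kr\qquad(l=1,2). \tag{9}$$

#### Bounding the intersection

Put $p=s-\rho^2>0$. We show that
$$\dim\big(U_{D\cup E_1}\cap U_{D\cup E_2}\big)\ge p. \tag{10}$$

Let $\Lambda^0$ and $\Lambda^1$ be the images of $\Lambda$ in $V/N_0$ and $V/N_1$. The $G_j$, $j\in J$, generate a commutative $\mathcal O$-algebra $\mathcal A\subset\mathrm{End}_{\mathcal O}(\Lambda^0)$, which also acts on $\Lambda^1$. Let $\mathfrak m$ be the ideal generated by $\tau$ and these $G_j$. By (7), $\lambda$ descends to a nonzero functional on $\Lambda^1$ that vanishes on $\mathfrak m\Lambda^1$. So $\mathfrak m$ is a proper ideal and $\mathcal A/\mathfrak m=\mathbb R$.

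A finite algebra over the complete local ring $\mathcal O$ is a product of local rings. Let $e$ be the idempotent of the factor that corresponds to $\mathfrak m$. Since $1-e\in\mathfrak m$, the functional $\lambda$ is nonzero on $e\Lambda^1$.

Every ideal of $e\mathcal A$ is a submodule of a free $\mathcal O$-module of rank at most $\rho^2$, so it has at most $\rho^2$ generators. Lemma C.3 gives $g\in e\mathfrak m$ with $(e\mathfrak m)^{\rho^2}=g\,(e\mathfrak m)^{\rho^2-1}$. It follows that
$$(e\mathfrak m)^s\subset g^p\,e\mathcal A .$$
Moreover $g$ divides $e\tau^{\rho^2}$, so $g$ is invertible on $e(V/N_0)$ and on $e(V/N_1)$.

Let $\mathcal L\subset V$ be the preimage of $g^{-p}e\Lambda^0$. Since $eG_{E_l}\in(e\mathfrak m)^s$, we have $G_{E_l}\mathcal L\subset\Lambda+N_0$. By (5) and (9),
$$\iota_{E_l}(\mathcal L+\Lambda)\subset\Lambda_{E_l}\qquad(l=1,2). \tag{11}$$
The image of $\mathcal L$ in $V/(\Lambda+N_1)$ is $g^{-p}e\Lambda^1/e\Lambda^1$. Its real dimension is $p\cdot\dim(e\Lambda^1/ge\Lambda^1)$. This is at least $p$, because $\lambda$ vanishes on $ge\Lambda^1$ but not on $e\Lambda^1$.

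Choose $p$ elements of $\mathcal L$ that are linearly independent over $\mathbb R$ modulo $\Lambda+N_1$. After changing them by elements of $\Lambda$, we may represent them by $\xi_1,\dots,\xi_p\in\mathbb R[\tau^{-1}]\otimes U_D$. By (11) and Lemma C.2(v), each function $\mathrm{ev}(\xi_k)$ lies in $U_{D\cup E_1}\cap U_{D\cup E_2}$.

Suppose a real combination $\xi$ of the $\xi_k$ has $\mathrm{ev}(\xi)=0$. By Lemma C.2(v), its class in $V_{E_1}$ is zero. So its class in $V$ lies in $\ker\iota_J$, which is $N_1$ by (8), and the combination is trivial. This proves (10).

#### Final bound

By (9), requiring an element of the space in (10) to lie in $U_{B_l}$ imposes at most $800Kr$ linear conditions. Therefore
$$\dim(U_{B_1}\cap U_{B_2})\ge\frac n7-(32K)^2-1600K\cdot2000K>1$$
when $C_0$ is large. This contradicts (O). ∎

### B.3 Proof of Theorem 4.2

Take $\gamma$ from Proposition 3.2 with $\varepsilon'=\varepsilon/(4H)$. We work on the event that Proposition 3.1 holds and all estimates in step 2 are accurate. On this event $\theta^*\in\Theta$ in every round.

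Call a probe *covered* if each of its heavy pieces $g$ has a *surrogate*. This means a library piece $\tilde g$ with the same endpoints and $\|v_{\theta^*}(g)-v_{\theta^*}(\tilde g)\|_\infty\le\eta$. The main step is to show that, for a suitable $\eta$,
$$|\mathrm{val}_\theta(p)-\mathrm{val}_{\theta^*}(p)|\le\gamma/2\quad\text{for every covered sparse }p\text{ and every }\theta\in\Theta. \tag{12}$$

#### Expanding a covered probe

Fix a surrogate for each heavy piece of $p$. Let $t_1<\dots<t_k$ be the active times, and put $\tau_0=1$ and $\tau_j=t_j+1$. We may assume $k\ge1$.

Below, $\mathbb E$ refers to the state path under the policy of $p$ and the kernel $\widehat T$. This path is a Markov chain whose law does not depend on $\theta$. For any two times, the piece of $p$ cut out by the path fails to be heavy with probability at most $\eta$. Call the path *typical* if all its pieces are heavy. This has probability at least $1-H^2\eta$.

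For a model $\theta$ define the following random vectors in $[0,1]^M$.

- $f_j$ is the profile of the one-step piece at time $t_j$.
- For $i<j$, let $g_{ij}$ be the piece from time $\tau_i$ to time $\tau_j$. Put $y_{ij}=v_\theta(\tilde g_{ij})$ if $g_{ij}$ is heavy, and $y_{ij}=0$ otherwise. Put $y_{ii}=1$.

Define the residuals, which take values in $[-1,1]^M$, by
$$\Delta_{ij}=y_{i,j-1}f_j-y_{ij},\qquad h_{ij}=\mathbb E[\Delta_{ij}\mid s_{\tau_i},s_{\tau_j}].$$
Telescoping gives
$$\prod_{l>i}f_l=y_{ik}+\sum_{j>i}\Delta_{ij}\prod_{l>j}f_l .$$
We iterate this identity and use $\mathrm{val}_\theta(p)=\mathbb E\langle\prod_lf_l\rangle_w$. Given the states at the boundaries, residuals on consecutive intervals are independent. Hence
$$\mathrm{val}_\theta(p)=\sum_{q\ge0}\ \sum_{0=i_0<\dots<i_q\le k}\mathbb E\,\big\langle h_{i_0i_1}\cdots h_{i_{q-1}i_q}\,y_{i_qk}\big\rangle_w . \tag{13}$$
There are $2^k$ terms. In the term $q=0$, the quantity $\langle y_{0k}\rangle_w$ is either zero or the moment of an admissible chain. So this term differs between $\theta$ and $\theta^*$ by at most $2\eta$.

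#### Bounding short products of residuals

Fix a term with $q\ge1$, and abbreviate its factors to $h_1,\dots,h_q,y$. Let $I\subset[q]$ with $1\le|I|\le d$, let $\beta\in\{0,1\}$, and put $X_\theta=\langle h_I\,y^\beta\rangle_w$.

First consider $\theta^*$. With $v(g_{ii})=1$, the Markov property gives
$$v_{\theta^*}(g_{ij})=\mathbb E[v_{\theta^*}(g_{i,j-1})f_j\mid s_{\tau_i},s_{\tau_j}].$$
Also $\mathbb E\|y_{ij}-v_{\theta^*}(g_{ij})\|_\infty\le2\eta$. So $\mathbb E\|h_{ij}\|_\infty\le4\eta$ under $\theta^*$, and $\mathbb E|X_{\theta^*}|\le4\eta$.

Now take any $\theta\in\Theta$. The variable $X_\theta$ is the conditional expectation of $\langle\Delta_I\,y^\beta\rangle_w$ given the boundary states. Expanding the residuals writes the latter as a signed sum of at most $2^d$ terms.

On a typical path, each term is the mean of a product of profiles of pieces on disjoint time intervals, with endpoints on the path. At most $d+1$ of them are library pieces, and the others are at most $d$ heavy one-step pieces. There is at most one gap before each piece. Because $p$ is covered, every gap can be filled with a blank library piece. The term is therefore the moment of an admissible chain, and it differs between $\theta$ and $\theta^*$ by at most $2\eta$. It follows that
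$$\mathbb E|X_\theta|\le4\eta+2^d(2\eta+H^2\eta)\le2^{d+3}H^2\eta .$$

#### Bounding long products of residuals

Apply Lemma C.4 for each value of the boundary states, and then Jensen's inequality. Every term of (13) with $q\ge1$ is at most $C_M'(H^2\eta)^\alpha$ in absolute value, under both $\theta$ and $\theta^*$. Thus
$$|\mathrm{val}_\theta(p)-\mathrm{val}_{\theta^*}(p)|\le C''_M(H^2\eta)^\alpha,$$
where $C''_M\ge1$ and $\alpha\in(0,1]$ depend only on $M$. Choosing $\eta=H^{-2}(\gamma/2C''_M)^{1/\alpha}$ proves (12). Note that $1/\eta$ is at most a power of $2HZ/\varepsilon$ whose degree depends only on $M$.

#### Final bound

By (12), a probe added in step 4 is not covered. It contributes a piece whose $\theta^*$-profile is more than $\eta$ away from those of all earlier library pieces with the same endpoints. There are at most $H^2S^2$ choices of endpoints, and at most $(2/\eta)^M$ such separated points in $[0,1]^M$. So the number of rounds is at most
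$$R=H^2S^2(2/\eta)^M+1.$$
We stop the algorithm if it exceeds this number or if $\Theta$ is empty.

The library has at most $2RH^2S^2$ pieces. The number of admissible chains in a round is therefore at most
$$N_{\rm ch}=L\,2^L(2RH^2S^2)^L\big(HS^2A(Z+2)\big)^d .$$
Run each chain $O(\zeta^{-2}\log(RN_{\rm ch}/\delta))$ times. With probability at least $1-\delta/2$, all empirical frequencies are within $\zeta$ of their means, and hence within $2\zeta$ of (1). Dividing by $\prod_l\mathrm{pr}(g_l)\ge(\eta/S)^L$ gives accuracy $\eta$, as assumed. Since $L=4d+2$, the total number of episodes, including those of Proposition 3.1, has the stated form.

At termination, Proposition 3.2 shows that under every policy the episode laws of $(\widehat T,\theta)$ and $(T,\theta^*)$ are within $\varepsilon'+\zeta\le\varepsilon/(2H)$. All policy values thus agree within $\varepsilon/2$, and the output is $\varepsilon$-optimal. ∎

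### B.4 Proof of Theorem 4.3

We follow the embedding of [10]. Rescale a superorthogonal family of size $d$ so that $|h_l|\le1$ and $\gamma_M:=\langle h_{[d]}\rangle_w\in(0,1/2]$. Set $\varepsilon_0=\gamma_M/8$. Shrink $h_d$ so that $\langle h_{[d]}\rangle_w=\gamma:=8\varepsilon$.

Build $d$ trees in series, followed by an absorbing state. Each tree is $A$-ary with $b$ states, filled level by level. It has $Q$ *exits*, meaning state-action pairs that leave it, and any policy leaves it within $1+\log_2b$ steps. Only exits give rewards.

For $a\in[Q]^d$, let exit $q$ of tree $l$ give reward $1$ with probability $\frac12(1+\mathbf 1\{q=a_l\}h_l(m))$, and reward $0$ otherwise. In the reference instance, written with subscript $0$, all these probabilities are $\frac12$.

Let $q_l$ be the exit taken from tree $l$, and let $y_l=\pm1$ according as its reward is $1$ or $0$. By superorthogonality, the likelihood ratio of an episode in instance $a$ to the reference is
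$$1+\gamma\,\mathbf 1\{q=a\}\,y_1\cdots y_d .$$
Under the reference, $y_d$ is uniform and independent of $q$ and of the earlier signs. So the value of a policy $\pi$ in instance $a$ is
$$\frac d2+\frac\gamma2\,\mathbb E_0^\pi\big[\mathbf 1\{q=a\}\,y_1\cdots y_{d-1}\big].$$
Consider the policy that takes $a_1,\dots,a_{d-1}$, and then takes $a_d$ exactly when $y_1\cdots y_{d-1}=1$. Its value is at least $d/2+\gamma/4$. An $\varepsilon$-optimal policy must therefore have $\mathbb P_0^\pi(q=a)\ge1/4$. A fixed policy satisfies this for at most four values of $a$.

Suppose the algorithm uses $N$ episodes, of which $N_a$ have $q=a$. By the chain rule, the Kullback–Leibler divergence from the reference to instance $a$ is
$$-\tfrac12\log(1-\gamma^2)\,\mathbb E_0N_a\le\gamma^2\,\mathbb E_0N_a .$$
Averaging over $a$ and applying the inequalities of Pinsker and Jensen gives
$$\frac23\le\frac4{Q^d}+\sqrt{\frac{\gamma^2N}{2Q^d}} .$$
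Since $Q^d\ge12$, we conclude that $N\ge2Q^d/(9\gamma^2)=Q^d/(288\varepsilon^2)$. ∎

### B.5 Proofs of Corollaries 4.4 and 4.5

For Corollary 4.4, combine Theorems 4.1–4.3. Take $b=1$ for the first statement. For the second take $b=\lfloor(S-1)/d\rfloor$ and use $Q\ge bA/2$.

For Corollary 4.5, let $h_1,\dots,h_d$ and $\gamma_M$ be as at the start of B.4. For a $d$-subset $I$ of $[n]$, give the coordinates in $I$ the means $h_1(m),\dots,h_d(m)$ in component $m$, and give all other coordinates mean zero. The mixture has density $1+\gamma_M\prod_{j\in I}x_j$ with respect to the uniform law. Two such mixtures are at total variation distance $\gamma_M/2$. With $\varepsilon_1=\gamma_M/5$, an output is therefore correct for at most one $I$.

Answer each query by its mean under the uniform law whenever this is allowed. By Parseval's identity, this answer is disallowed for at most $\tau^{-2}$ sets $I$. After $k$ queries, the success probability for a uniformly random $I$ is at most $(k\tau^{-2}+1)/\binom nd$. ∎

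## Appendix C. Auxiliary Lemmas

The first lemma uses the notation $U_E$ and $u(E)$ of B.2. It holds for arbitrary real functions $h_j$.

**Lemma C.1.** *Let $i\notin E$. For all but at most $u(E\cup i)-u(E)$ indices $j\in E$, there is a real $c$ such that*
$$U_{E\cup i}=U_E+(h_j-c)\,U_{(E\setminus j)\cup i}.$$

*Proof.* To a linear functional $\psi$ on $U_{E\cup i}/U_E$ attach the polynomial
$$P_\psi(z)=\psi\Big(h_i\prod_{k\in E}(h_k-z_k)\Big),\qquad z\in\mathbb R^E .$$
The map $\psi\mapsto P_\psi$ is injective, so its image $W$ has dimension $u(E\cup i)-u(E)$. The desired identity holds if no nonzero element of $W$ vanishes on the hyperplane $z_j=c$.

For $F\subset E$ and $y\in\mathbb R^E$, let $W_F(y)$ consist of the elements of $W$ that vanish on $\{z:z_k=y_k\text{ for all }k\notin F\}$. This is the kernel of a matrix that depends polynomially on $y$. So there is an open box on which every $W_F(y)$ has constant dimension.

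Start with $F=\emptyset$ and add an index whenever doing so lowers this dimension. The process ends with $|F|\le\dim W$. At that point $W_F(y)=W_{F\cup j}(y)$ on the box for every $j$, and the right side does not depend on $y_j$. So $W_F(y)$ is constant on the box. Its elements vanish at every point of the box, so it is zero. Any $j\notin F$, with $c=y_j$ for a point $y$ of the box, has the required property. ∎

For the next lemma, fix a real function $x$ on a finite set. Let $\mathcal O=\mathbb R[[\tau]]$ and $\mathbb F=\mathbb R((\tau))$. For a linear space $U$ of functions on that set, put $U'=\{f\in U:xf\in U\}$ and
$$\Lambda(U)=\frac{\mathcal O\otimes U}{\mathrm{span}_{\mathcal O}\{1\otimes f-\tau\otimes xf:\ f\in U'\}},\qquad V(U)=\mathbb F\otimes_{\mathcal O}\Lambda(U).$$
Informally, $\tau$ stands for $1/x$. Define $\mathrm{ev}\big(\sum_{a=0}^k\tau^{-a}\otimes f_a\big)=\sum_{a=0}^kx^af_a$.

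**Lemma C.2.** *Let $U$ and $W$ be linear spaces of functions.*

*(i) $\Lambda(U)$ is free of rank $\dim(U+xU)-\dim U$, and $\Lambda(U)/\tau\Lambda(U)=U/U'$.*

*(ii) If $gU\subset W$, multiplication by $g$ induces maps $\Lambda(U)\to\Lambda(W)$ and $V(U)\to V(W)$. Composition of these maps corresponds to multiplication of functions.*

*(iii) If $gU\subset W$ and $xW\subset W+g(U+xU)$, the map $\Lambda(U)\to\Lambda(W)$ induced by $g$ is onto.*

*(iv) If $U\subset W\subset U+xU+(x-c)W$ for some real $c$, the map $V(U)\to V(W)$ induced by inclusion is onto.*

*(v) If the class of $\xi\in\mathbb R[\tau^{-1}]\otimes U$ in $V(U)$ lies in $\Lambda(U)$, then $\mathrm{ev}(\xi)\in U$, and $\xi$ has the same class as $1\otimes\mathrm{ev}(\xi)$.*

*Proof.* (i) The relations are the image of a map $\mathcal O\otimes U'\to\mathcal O\otimes U$ that reduces modulo $\tau$ to the inclusion. This map is therefore split injective, with free cokernel of rank $\dim U/U'$. Multiplication by $x$ identifies $U/U'$ with $(U+xU)/U$.

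(ii) We have $gU'\subset W'$, so relations are sent to relations.

(iii) For $f\in W$, the hypothesis gives $f_1\in U$ with $x(f-gf_1)\in W$. Thus $W=gU+W'$. The map is onto modulo $\tau$, and hence onto by Nakayama's lemma.

(iv) Every $f\in W$ can be written as $f_0+(x-c)f_1$ with $f_0\in U$ and $f_1\in W$. This forces $f_1\in W'$. So the linear map $W'\to W/U$ given by $f_1\mapsto zf_1-xf_1$ is onto at $z=c$. One of its maximal minors is then a nonzero polynomial in $z$, so the map is onto over $\mathbb F$ at $z=\tau^{-1}$. Hence $\mathbb F\otimes U$ and the relations together span $\mathbb F\otimes W$.

(v) Suppose the leading term of $\xi$ is $\tau^{-k}\otimes f$ with $k\ge1$. The class of $\tau^k\xi$ lies in $\tau\Lambda(U)$, so $f\in U'$ by (i). Replace the leading term by $\tau^{-(k-1)}\otimes xf$. This changes neither the class nor $\mathrm{ev}(\xi)$. Repeat until $k=0$. ∎

The following is the one-generator case of a theorem of Eakin and Sathaye [4]; see also [5, Section 8.6].

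**Lemma C.3.** *Let $\mathfrak a$ be an ideal in a commutative Noetherian local ring with infinite residue field. If $\mathfrak a^k$ is generated by at most $k$ elements for some $k\ge1$, then $\mathfrak a^k=g\,\mathfrak a^{k-1}$ for some $g\in\mathfrak a$.*

The last lemma is the only place where the proof of Theorem 4.2 uses the definition of $d(M)$.

**Lemma C.4.** *For every $M$ there are $C_M$ and $\alpha\in(0,1]$ with the following property. For all $1\le q<2M$, all probability vectors $w$, and all $h_1,\dots,h_q,y\in[-1,1]^M$,*
$$|\langle h_{[q]}\,y\rangle_w|\le C_M\Big(\sum_{I\subset[q],\ 1\le|I|\le d(M)}\big(|\langle h_I\rangle_w|+|\langle h_I\,y\rangle_w|\big)\Big)^{\alpha}.$$

*Proof.* Suppose the sum is zero. In the family $h_1,\dots,h_q,\ y-\langle y\rangle_w$, every nonempty product of at most $d(M)$ members then has mean zero. A minimal nonempty subfamily whose product has nonzero mean would be superorthogonal and larger than $d(M)$. So there is none, and $\langle h_{[q]}\,y\rangle_w=0$.

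Now use the Łojasiewicz inequality [2, Corollary 2.6.7]: if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^k\le c|F|$ for some integer $k\ge1$ and constant $c$. Apply it in the variables $(w,h_1,\dots,h_q,y)$, for each of the finitely many values of $q$. ∎
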